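# Which varieties admit lift-and-project with polynomial multipliers?

Claude

*Autonomous unpublished manuscript*

## Abstract

The lift-and-project operators of 0–1 programming multiply valid inequalities by polynomials and reduce the result modulo the ideal of a variety $V$. They become exact at a level that does not depend on the remaining constraints. We determine which real varieties share this property. We work in a fixed compact convex semialgebraic region $X$, with $V\cap X$ Zariski dense in $V$. Our lower bounds concern mixed problems: they use two bounded continuous variables that $V$ does not constrain, or one in the polyhedral case.

For linear optimization over polytopes, with $X$ a polytope, a fixed level is always exact if and only if $V$ is a finite disjoint union of affine subspaces. If the subspaces meet, but only outside $X$, the worst-case error decays exponentially and never vanishes. For every other variety, including a single complementarity constraint on a square, no level improves on the trivial worst-case bound.

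For the degree-$m$ schemes of Zuluaga, Vera and Peña on arbitrary compact domains, we characterize both exactness and uniform convergence by local facial conditions. Convergence is decided at the real points of $V$ in $X$, whereas exactness depends on the complex points as well.

## 1 Introduction

The procedures of Balas, Ceria and Cornuéjols [3], Sherali and Adams [21], and Lovász and Schrijver [14] have a strong uniformity property. The multipliers $x_j$ and $1-x_j$ are chosen by looking only at the equation $x_j^2=x_j$. They then work for every polytope in the unit cube, however badly conditioned, and for any number of continuous variables.

Zuluaga, Vera and Peña [23] recast these procedures as operators on cones of polynomials (see also [18]). Their operators start from the polynomials of degree at most $m$ that are non-negative on a compact set $D$, and produce all those that are positive on $D\cap V$. They give such operators for hyperplanes and for the varieties $x_j\in\{0,1\}$ and $x_j\in\{-1,0,1\}$ when $m>1$. They also treat an arbitrary variety when $m$ is at least twice the degree of its equations.

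We ask for the complete list. *For which $V$ and $m$ do multipliers of bounded degree work for every $D$? When they do not, how fast can the worst-case error decrease with the degree?*

We answer these questions for mixed problems in a compact convex semialgebraic region $X$. To each point $\zeta\in\mathbb C^n$ we attach a subset of $X$, namely the face, in a degree-$m$ sense, generated by the components of $V$ through $\zeta$. An exact operator exists if and only if all these faces lie in $V$. A weaker condition at real points characterizes uniform convergence, and when it fails the worst-case error does not decrease at all (Theorem 2). For example, consider two disjoint, non-concentric circles in the interior of a planar region. There is no uniform convergence for $m\le3$, exponential but not finite convergence for $4\le m\le7$, and an exact operator for $m\ge8$. Theorem 3 gives the corresponding classification for linear objectives over polytopes.

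The positive results use finitely many fixed multipliers. The negative results allow arbitrary non-negative multipliers and products of valid inequalities, so they also apply to the reformulation-linearization technique (RLT) and to Lasserre's hierarchy [12]. They require two continuous variables in Theorem 2 and one in Theorem 3.

Several lines of earlier work are related. Finite convergence on finite varieties was established by Adams and Sherali [1], Laurent [13] and Nie [17], among others. Balas [2] showed that disjunctions of faces can be convexified sequentially, and Balas, Tama and Tind [4] studied when sequential convexification is valid more generally. Those results take convex hulls by disjunctive programming, which is not restricted to one polynomial identity. Nguyen, Richard and Tawarmalani [16] adapt RLT to complementarity constraints. Theorem 3 shows that some adaptation is unavoidable if the level is to stay bounded.

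General degree bounds, such as those of Baldi and Mourrain [5] and of Heijmans-Kuryatnikova, Vera and Zuluaga [9], depend on Łojasiewicz constants of the constraints. Our question is when all dependence on $D$ can be removed. Obstructions to degree bounds for fixed constraints are due to Stengle [22], Scheiderer [20], and Gouveia and Netzer [8]. Closest to our negative results is an example of Henrion, Le Franc and Magron [10]. They start from a circle cut by two half-planes, and prove for a quadratic variant that the exact level of Lasserre's hierarchy is unbounded as the constraints degenerate. One of our constructions extends their picture to every variety with a curved component.

Section 2 sets up the operators and the faces. Section 3 states the classification and gives examples. Section 4 constructs the multipliers, Section 5 proves the lower bounds for compact domains, and Section 6 proves those for polytopes.

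## 2 Preliminaries

### 2.1 Problems and notation

**Blanket Assumption:** $X\subseteq\mathbb R^n$ is compact, convex and semialgebraic, $V\subseteq\mathbb R^n$ is an affine variety, and $S=V\cap X$ is non-empty and Zariski dense in $V$.

Density can always be arranged by replacing $V$ with the Zariski closure of $S$, which changes no feasible set in $X$. Let $V_1,\dots,V_N$ be the irreducible components of $V$. Then $S_i=V_i\cap X$ is Zariski dense in $V_i$. We write $A^{\mathbb C}$ for the complex Zariski closure of a real set $A$, and $\|f\|_A=\sup_A|f|$.

Besides $x\in X$ there are $k\ge0$ continuous variables $y\in[-1,1]^k$. For $A\subseteq\mathbb R^n$ put $\hat A=A\times[-1,1]^k$. Fix $m\ge1$, and let $\mathcal H_m$ be the space of polynomials of degree at most $m$, in $x$ or in $(x,y)$ according to context. Let $\mathcal P_m(D)$ and $\mathcal P^o_m(D)$ consist of those that are non-negative, respectively positive, on $D$. As in [23], $K\approx\mathcal P_m(D)$ means $\mathcal P^o_m(D)\subseteq K\subseteq\mathcal P_m(D)$.

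For compact $D\subseteq\hat X$ and $p\in\mathcal H_m$ we consider
$$\rho(p,D)=\min\{p(z):z\in D\cap\hat V\}.$$
If $D\cap\hat V\neq\emptyset$, the *error* of a set $Q\subseteq\mathcal P_m(D\cap\hat V)$ is the supremum of
$$\rho(p,D)-\sup\{\lambda:p-\lambda\in Q\}$$
over all $p\in\mathcal H_m$ with $\|p\|_{\hat X}\le1$.

The letters $C,c$ denote positive constants that may change from line to line. They never depend on the level $r$ introduced next.

### 2.2 Approximation schemes

By density, two polynomials are congruent modulo the ideal of $V$ exactly when they agree on $\hat S$. Given a finite list $H$ of polynomials in $x$ that are non-negative on $S$, and $K\subseteq\mathcal H_m$, let
$$B_H(K)=\Big\{p\in\mathcal H_m:\ p=\sum_{h\in H}h\,q_h\ \text{ on }\hat S,\ \ q_h\in K\Big\}.$$
The operators $B_j$, $W^t_J$, $L_J$ and $\widetilde B_j$ of [23] have this form. The defining condition is linear in $p$ and the $q_h$. Hence $B_H(K)$ inherits from $K$ any description by linear, second order or semidefinite constraints. We call $H$ *exact for $D$* if $B_H(K)\approx\mathcal P_m(D\cap\hat V)$ whenever $K\approx\mathcal P_m(D)$.

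Our lower bounds hold for a much stronger operator. For $r\ge1$, let $T_r(K)$ be the set of $p\in\mathcal H_m$ that agree on $\hat S$ with a finite sum of *terms*
$$w=h\,q_1\cdots q_l,\qquad 0\le l\le r,\quad q_j\in K,\quad \deg h\le r,\quad h\ge0\text{ on }\hat S.\tag{1}$$
Here $h$ may involve $y$, and may depend on $p$ and $D$. Suppose $D$ is described by inequalities of degree at most $m$. Then $T_r(\mathcal P_m(D))$ contains every $p\in\mathcal H_m$ with an RLT, Handelman, Putinar or Schmüdgen certificate of degree at most $r$. Put
$$\rho_r(p,D)=\sup\{\lambda:p-\lambda\in T_r(\mathcal P_m(D))\}.$$

Let $E_r$ be the supremum of the error of $T_r(\mathcal P_m(D))$ over all compact $D\subseteq\hat X$ that meet $\hat V$. For $m=1$, let $E^{\rm pol}_r$ be the same supremum over polytopes. Since $p+1\in\mathcal P_m(D)$ when $\|p\|_{\hat X}\le1$, both quantities are at most $2$. Both are non-decreasing in $k$, as one sees by fixing additional variables at zero.

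### 2.3 Faces

Call $F\subseteq X$ an *$m$-face* if there is a chain
$$X=X_0\supseteq X_1\supseteq\dots\supseteq X_l=F,\qquad X_j=X_{j-1}\cap\{f_j=0\},\quad f_j\in\mathcal P_m(X_{j-1}).$$
The 1-faces are the usual faces of $X$. In general, such a chain is facial reduction [7] applied to the cone of moments of degree at most $m$.

Call $F\subseteq X$ *projectable for $D$* if every $p\in\mathcal P^o_m(D\cap\hat F)$ agrees on $\hat F$ with a member of $\mathcal P^o_m(D)$. Part (ii) below iterates the penalty argument of [23, Thm. 2].

**Lemma 1**

(i) *Every $A\subseteq X$ lies in a smallest $m$-face $F(A)$. If $f\in\mathcal P_m(F(A))$ vanishes on $A$, then it vanishes on $F(A)$.*

(ii) *Every $m$-face is projectable for every compact $D\subseteq\hat X$.*

(iii) *If $m=1$ and $L$ is an affine subspace, then $L\cap X$ is projectable for every polytope $D\subseteq\hat X$.*

*Proof.* (i) Concatenating chains shows that the intersection of two $m$-faces is an $m$-face. Each $m$-face is the zero set in $X$ of a subspace of $\mathcal H_m$, so descending sequences of $m$-faces stabilize. Hence $F(A)$ exists. The second claim holds because $F(A)\cap\{f=0\}$ is an $m$-face containing $A$.

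(ii) Suppose $p>0$ on $D\cap\hat X_j$. Then $f_j$ is positive on the compact set $D\cap\hat X_{j-1}\cap\{p\le0\}$. Thus $p+tf_j>0$ on $D\cap\hat X_{j-1}$ for large $t$. Repeat this for $j=l,\dots,1$, and note that every $f_j$ vanishes on $F$.

(iii) This is linear programming duality, with the equations of $L$ moved into the objective. □

## 3 Classification of the approximation schemes

For $\zeta\in\mathbb C^n$ define
$$S_\zeta=\bigcup\{S_i:\zeta\in V_i^{\mathbb C}\},\qquad F_\zeta=F(S_\zeta).$$
Only finitely many different sets arise. For $x\in S$, the set $S_x$ is simply the union of the $S_i$ that contain $x$. Consider three conditions, each of which implies the next.

- **(A)** $F_\zeta\subseteq V$ for every $\zeta\in\mathbb C^n$.
- **(B)** $F_x\subseteq V$ for every $x\in S$.
- **(C)** No $x\in S$ lies in the Euclidean closure of $F_x\setminus V$.

A semialgebraic set has *pure dimension* if its local dimension is the same at all its points.

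**Theorem 2 (compact domains)** *Assume $k\ge2$.*

(i) *If* (A) *holds, then one list $H$ is exact for all compact $D\subseteq\hat X$. In particular, $E_r=0$ for large $r$.*

(ii) *If* (B) *holds and* (A) *fails, then $c^r\le E_r\le C\theta^r$ for some $\theta<1$.*

(iii) *If* (C) *holds and* (B) *fails, then $c^r\le E_r\le C/r^2$. If moreover each $S_i$ has pure dimension, then $E_r\ge c\,r^{-\kappa}$ for some $\kappa$.*

(iv) *If* (C) *fails, then $E_r=2$ for every $r$.*

**Theorem 3 (polytopes)** *Assume $X$ is a polytope, $m=1$ and $k\ge1$.*

(i) *If the $V_i$ are pairwise disjoint affine subspaces, then one list $H$ is exact for all polytopes $D\subseteq\hat X$.*

(ii) *If the $V_i$ are affine subspaces, some two of them meet, and no two meet in $X$, then $c^r\le E_r^{\rm pol}\le C\theta^r$ for some $\theta<1$.*

(iii) *In all other cases, $E_r^{\rm pol}=2$ for every $r$.*

In both theorems the exactness statements and upper bounds hold for all $k\ge0$. They are achieved by operators $B_H$ with $H$ independent of $k$ and $D$.

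For hypersurfaces, Theorem 2 reduces to counting degrees.

**Corollary 1** *Let $k\ge2$ and $V=\{f_1\cdots f_N=0\}$. Assume the $f_i$ are irreducible and pairwise non-proportional, and that each takes both signs in the interior of $X$. Put*
$$d(\zeta)=\sum_{i:\,f_i(\zeta)=0}\deg f_i,\qquad d_X=\max_{x\in X}d(x),\qquad d_{\mathbb C}=\max_{\zeta\in\mathbb C^n}d(\zeta).$$
*Then case* (i) *of Theorem 2 holds if $m\ge2d_{\mathbb C}$, case* (ii) *if $2d_X\le m<2d_{\mathbb C}$, and case* (iv) *if $m<2d_X$.*

*Proof.* By the sign-changing criterion [6, Sec. 4.5], the zeros of $f_i$ in the interior of $X$ have vanishing ideal $\langle f_i\rangle$. Suppose $g\ge0$ on $X$ and $g=0$ on $S_i$. Then $g$ and $\nabla g$ vanish at these zeros, so $f_i^2$ divides $g$. Hence $F_\zeta=X$ when $m<2d(\zeta)$. Otherwise the product of the $f_i^2$ with $f_i(\zeta)=0$ shows that $F_\zeta=S_\zeta$. Finally, $X\setminus V$ is dense in $X$. □

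**Example 1** For parallel hyperplanes through the interior of $X$ we have $d_X=d_{\mathbb C}=1$. Thus the hypothesis $m>1$ in [23, Thms. 6 and 9] is necessary for any choice of multipliers. This also shows that [23, Thm. 7] needs an additional hypothesis when $m=1$, such as $0\le x_j\le1$ on $D$.

**Example 2** Two disjoint circles in the interior of $X\subseteq\mathbb R^2$ have $d_X=2$. If they are concentric, then $d_{\mathbb C}=2$, and an exact list exists for $m\ge4$. Otherwise they meet in $\mathbb C^2$, and an exact list exists only for $m\ge8$.

**Example 3** Let $V=\{x_1x_2=0\}$. For $X=[0,1]^2$ this is a facial disjunction in the sense of [2], yet Theorem 3(iii) applies. For $X=\{x\in[0,1]^2:x_1+x_2\ge1/2\}$, Theorem 3(ii) applies. Adding a binary variable that selects the vanishing coordinate turns $V$ into two skew lines, and then Theorem 3(i) applies.

**Example 4** Case (iii) of Theorem 2 does occur. Let $m=2$ and
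$$V=\{x\in\mathbb R^3:|x|=1,\ x_3=x_1^3\},\qquad x^*=(0,0,1),\qquad X=\operatorname{conv}(V\cup\{x^*\}).$$
Then $V$ is an irreducible oval. The only quadratics vanishing on it are the multiples of $1-|x|^2$, whose zero set in $X$ is $V\cup\{x^*\}$. So $F_x=V\cup\{x^*\}$ for all $x\in V$.

## 4 Constructing the approximation schemes

### 4.1 Gluing certificates

We solve the problem on each face separately and combine the results with a partition of unity.

**Lemma 4** *Let $F_a$ be finitely many sets that are projectable for $D$. Let $h_a\in\mathbb R[x]$ be non-negative on $S$ and zero on $S\setminus F_a$, and assume $\sigma=\sum_a h_a\le1$ on $S$.*

(i) *If $\sigma=1$ on $S$ and every $F_a\subseteq V$, then the list $(h_a)$ is exact for $D$.*

(ii) *Let $\pi_a\in\mathcal P_m(F_a)$ satisfy $\pi_a\ge2$ on $F_a\setminus V$. Put*
$$\tau=2(1-\sigma)+\sum_ah_a\pi_a,\qquad \eta=\max_S\tau,$$
*and let $H$ consist of the $h_a$, $1-\sigma$ and $\eta-\tau$. If $D$ meets $\hat V$ and $K\approx\mathcal P_m(D)$, then $B_H(K)$ has error at most $\eta$.*

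*Proof.* The inclusion $B_H(K)\subseteq\mathcal P_m(D\cap\hat V)$ is clear for any list $H$.

(i) Let $p>0$ on $D\cap\hat V$. Choose $q_a\in\mathcal P^o_m(D)$ equal to $p$ on $\hat F_a$. Then $p=\sum_ah_aq_a$ on $\hat S$.

(ii) Let $\|p\|_{\hat X}\le1$, $\epsilon>0$ and $\bar p=p-\rho(p,D)+\epsilon$. Then $\bar p>0$ on $D\cap\hat V$ and $\bar p>-2$ on $D$. Hence $\bar p+\pi_a>0$ on $D\cap\hat F_a$, and it agrees on $\hat F_a$ with some $q_a\in\mathcal P^o_m(D)$. On $\hat S$ we have
$$\bar p+\eta=\sum_ah_aq_a+(1-\sigma)(\bar p+2)+(\eta-\tau)\cdot1 .$$
Let $\epsilon\to0$. □

### 4.2 One-step and exponentially convergent schemes

For each $\zeta\in\mathbb C^n$ fix $g_\zeta\in\mathbb R[x]$ with $g_\zeta(\zeta)\neq0$ that vanishes on every $V_i$ with $\zeta\notin V_i^{\mathbb C}$. In particular, $g_\zeta=0$ on $S\setminus S_\zeta$. The last step of the next proof is a variant of the Basic Lemma of Kuhlmann, Marshall and Schwartz [11].

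**Lemma 5** *Let $Z=S$ or $Z=\mathbb C^n$, and let sets $F'_\zeta$ with $S_\zeta\subseteq F'_\zeta\subseteq S$ be given for $\zeta\in Z$. Consider the domains $D$ for which all these sets are projectable. If $Z=S$, there are lists of degree at most $r$ with error at most $C\theta^r$ on all such $D$, where $\theta<1$. If $Z=\mathbb C^n$, one list is exact for all such $D$.*

*Proof.* Finitely many $g_a=g_{\zeta_a}$, $\zeta_a\in Z$, have no common zero in $Z$. Scale them so that $v=1-\sum_ag_a^2$ satisfies $0\le v\le\theta_0<1$ on $S$. The polynomials
$$h_a=g_a^2\,(1+v+\dots+v^{s-1})$$
have degree $O(s)$ and sum $1-v^s$. Lemma 4(ii), with $F_a=F'_{\zeta_a}$ and $\pi_a=0$, gives error at most $2\theta_0^s$.

If $Z=\mathbb C^n$, the Nullstellensatz gives $b_a\in\mathbb R[x]$ with $\sum_ab_ag_a^2=1$. The polynomials
$$h_a=g_a^2\,(1+v+\dots+v^{s-1}+v^sb_a)$$
sum to $1$ and are non-negative on $S$ for large $s$. Apply Lemma 4(i). □

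Taking $F'_\zeta=F_\zeta$ and using Lemma 1(ii) proves Theorem 2(i) and the upper bound in Theorem 2(ii).

For Theorem 3 take $F'_\zeta=S_\zeta$. Disjoint real affine subspaces have disjoint complexifications. So $S_\zeta$ is empty or a single $V_i\cap X$, for all $\zeta\in\mathbb C^n$ in case (i) and for all $\zeta\in S$ in case (ii). Lemma 1(iii) now gives Theorem 3(i) and the upper bound in Theorem 3(ii).

### 4.3 A sequential scheme under condition (C)

If $m=1$, then $F_x$ is convex, so $F_x\setminus V$ is empty or dense in $F_x$, and (C) implies (B). We may therefore assume $m\ge2$. After scaling, $X\subseteq[-1,1]^n$.

We use a discrete form of Jackson's classical kernel. For each $s\ge2$ there are finitely many nodes $\xi\in[-1,1]^n$ and polynomials $\phi_\xi$ of degree $O(s)$ such that, uniformly on $[-1,1]^n$,
$$\phi_\xi\ge0,\quad\sum_\xi\phi_\xi=1,\quad\sum_\xi\phi_\xi(x)(\xi-x)=O(s^{-2}),\quad\sum_\xi\phi_\xi(x)|\xi-x|^2=O(s^{-2}).\tag{2}$$
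For $n=1$, let $J(t)=(\sin(st/2)/\sin(t/2))^4$ and $t_j=\pi j/s$ for $j=1,\dots,2s$. To the node $\cos t_j$ attach $J(t-t_j)+J(t+t_j)$, a polynomial in $x=\cos t$. Summation over the $t_j$ integrates trigonometric polynomials of degree less than $2s$ exactly, so these polynomials have a constant sum, which we normalize to $1$. For the same reason the third expression in (2) equals $-2\mu x$ and the fourth is at most $4\mu$, where
$$\mu=\int J(t)\sin^2(t/2)\,dt\Big/\int J(t)\,dt=O(s^{-2}).$$
For general $n$ take tensor products.

By (C) and compactness, $S$ is covered by finitely many open balls $U_a$, with centers $x_a\in S$ and radii $\delta_a$, having two properties. First, $g_a=g_{x_a}$ has no zero in $U_a$. Second, every point of $F_{x_a}\setminus V$ is at distance at least $2\delta_a$ from $x_a$. A smooth partition of unity gives smooth functions $\psi_a\ge0$, compactly supported in $U_a$, with $\sum_a\psi_ag_a^2=1$ on $S$.

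For each pair $(a,\xi)$ with $\xi\in U_a$ put
$$F_{a,\xi}=F_{x_a},\qquad h_{a,\xi}=\beta\,\psi_a(\xi)\,\phi_\xi\,g_a^2,\qquad \pi_{a,\xi}=2|x-\xi|^2/\delta_a^2 .$$
By (2) and Taylor's formula, $\sum_\xi\psi_a(\xi)\phi_\xi=\psi_a+O(s^{-2})$. So a constant $\beta=1-O(s^{-2})$ can be chosen with $0\le1-\sigma=O(s^{-2})$ on $S$. By (2) again, $\sum h_{a,\xi}\pi_{a,\xi}=O(s^{-2})$. Lemma 4(ii) gives error $O(s^{-2})$ with multipliers of degree $O(s)$. This proves the upper bound in Theorem 2(iii).

## 5 Lower bounds for the approximation schemes

### 5.1 A division inequality

A *piece* is a non-empty compact semialgebraic set whose Zariski closure is irreducible. We need the following part of a theorem of Sadullaev [19].

**Theorem 6 (Sadullaev)** *Let $W$ be an irreducible complex affine variety, and let $E,L\subseteq W$ be compact, with $E$ not pluripolar in $W$. Then there is $C$ such that $\|f\|_L\le C^{\deg f}\|f\|_E$ for all polynomials $f$.*

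The theorem applies to any piece $E$, with $W=E^{\mathbb C}$. Indeed, $E$ contains an open set of real nonsingular points of $W$. In local coordinates this is an open subset of $\mathbb R^{\dim W}\subseteq\mathbb C^{\dim W}$, which is not pluripolar.

**Lemma 7** *Let $\Gamma$ be a piece and $\omega\in\Gamma^{\mathbb C}$. There is $C$ such that, for all $d\ge1$, $f\in\mathcal H_d$ and $q\in\mathcal H_m$,*
$$|f(\omega)|\,\|q\|_\Gamma\le C^d\,\|fq\|_\Gamma .$$
*If $\Gamma$ has pure dimension and $\omega\in\Gamma$, then $C^d$ can be replaced by $Cd^{\kappa}$ for some $\kappa$.*

*Proof.* The unit sphere of the space of restrictions $\mathcal H_m|_\Gamma$ is compact. It therefore suffices to treat $q$ near a fixed $q_0$ with $\|q_0\|_\Gamma=1$.

By irreducibility, $\Gamma\cap\{q_0=0\}$ has smaller dimension than $\Gamma$. So for small $\delta>0$, the set $E=\Gamma\cap\{|q_0|\ge2\delta\}$ is a piece with $E^{\mathbb C}=\Gamma^{\mathbb C}$. For $q$ near $q_0$ we have $|q|\ge\delta$ on $E$, and Theorem 6 gives
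$$|f(\omega)|\le C^d\|f\|_E\le C^d\delta^{-1}\|fq\|_\Gamma .$$

For the second claim we may assume $q_0(\omega)=0$. By purity, $\omega$ lies in the closure of $\Gamma\cap\{q_0\ne0\}$. The Nash curve selection lemma [6, Prop. 8.1.13] gives an analytic semialgebraic arc $\gamma$ with $\gamma(0)=\omega$ and $\gamma((0,1])\subseteq\Gamma\cap\{q_0\neq0\}$. Let $\nu$ be the order of $q_0\circ\gamma$ at $0$. After shortening and reparametrizing the arc, $\gamma$ is holomorphic near the disc $|t|\le2$, and $|(q\circ\gamma)^{(\nu)}|\ge c$ on $[0,1]$ for all $q$ near $q_0$.

Put $g=f\circ\gamma$ and $M=\|g\|_{[0,1]}$. The set $\gamma([0,1])$ is a piece, and its complex Zariski closure contains the image of the disc. Thus $|g|\le C^dM$ on the disc. By Cauchy's estimates, a Taylor polynomial of degree $O(d)$ approximates $g$ within $M/8$ on $[0,1]$. Markov's inequality then yields an interval of length $c/d^2$ on which $|g|\ge M/2$. By divided differences, $|q\circ\gamma|\ge c\,d^{-2\nu}$ somewhere on this interval. Hence $|f(\omega)|\le M\le Cd^{2\nu}\|fq\|_\Gamma$. □

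### 5.2 Two obstructions

A term (1) has degree at most $(m+1)r$. By Carathéodory's theorem, we may assume that every certificate has $O(r^{n+k})$ terms.

The next two lemmas share one idea. When the Zariski closures of several pieces have a common point, we may apply Lemma 7 on whichever piece a given factor $q$ is largest. The first lemma obstructs convergence.

**Lemma 8** *Let $\Gamma\subseteq\hat S$ be a finite union of pieces $\Gamma_j$, and let $z_0\in\hat S$ lie in every $\Gamma_j^{\mathbb C}$. There is $C$, independent of $D$ and $\eta\ge0$, with the following property. If $\Gamma\subseteq D$ and*
$$q(z_0)\ge-\eta\|q\|_\Gamma\quad\text{for all }q\in\mathcal P_m(D),$$
*then $\rho_r(p,D)\le p(z_0)+\eta C^r$ whenever $\|p\|_{\hat X}\le1$.*

*Proof.* Let $p-\lambda=\sum w$ on $\hat S$. We may assume $|\lambda|\le1$. All terms are non-negative on $\Gamma$, so $\|w\|_\Gamma\le2$. If $w(z_0)<0$, then $w=fq$ with $q\in\mathcal P_m(D)$ and $q(z_0)<0$. Choose $j$ with $\|q\|_{\Gamma_j}=\|q\|_\Gamma$. By Lemma 7,
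$$|w(z_0)|\le\eta\,|f(z_0)|\,\|q\|_{\Gamma_j}\le\eta C^r .$$
Summing over the terms gives $p(z_0)-\lambda\ge-\eta C^r$. □

The second lemma obstructs exactness. Differentiating a certificate at its zeros is a familiar device (see, e.g., [8]). Here we evaluate the derivative at a point that may be complex. Let $e$ be the unit vector of the coordinate $y_1$, and let $\partial=\partial/\partial y_1$.

**Lemma 9** *Let $G$ be a finite union of pieces $G_j$, and let $\omega$ lie in every $G_j^{\mathbb C}$. Assume that a compact set $D\subseteq\hat X$ and $p\in\mathcal H_m$ satisfy:*

(a) *$G+ue\subseteq\hat S$ for $|u|\le\frac12$, and $G+ue\subseteq D$ for $0\le u\le\frac12$;*

(b) *$p=0$ on $G$, $p\ge0$ on $D\cap\hat V$, and $\partial p=1$;*

(c) *$\|\partial q\|_{G+ue}\le C\|q\|_G$ for all $q\in\mathcal P_m(D)$ and $|u|\le\frac12$.*

*Then $\rho(p,D)=0$ and $\rho_r(p,D)\le-c^r$. If every $G_j$ has pure dimension and contains $\omega$, then $\rho_r(p,D)\le-c\,r^{-\kappa}$ for some $\kappa$.*

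*Proof.* Clearly $\rho(p,D)=0$. Suppose $p+\epsilon=\sum w$ on $\hat S$, with $0<\epsilon\le\frac12$. We bound $\epsilon$ from below. By (a) and (b), every term satisfies
$$0\le w\le\epsilon+u\quad\text{on }G+ue,\qquad 0\le u\le\tfrac12 .\tag{3}$$
Also $\sum\partial w=1$ on $G$, and hence at $\omega$.

Write $w=hQ$ with $Q=q_1\cdots q_l$, and let $f_i$ be $w$ with the factor $q_i$ omitted. Then
$$\partial w=\sum_if_i\,\partial q_i+Q\,\partial h .$$
Theorem 6 and (c) give $|\partial q_i(\omega)|\le C\|q_i\|_G$. Applying Lemma 7 on a piece where $\|q_i\|_G$ is attained, we obtain
$$|f_i(\omega)\,\partial q_i(\omega)|\le C^r\|w\|_G\le C^r\epsilon .$$

To bound $Q\,\partial h$, fix $z\in G$. Put $a(u)=h(z+ue)$, $b(u)=Q(z+ue)$ and $M=\|a\|_{[-1/2,1/2]}$. Since $a\ge0$ on $[-\frac12,\frac12]$, Taylor's formula and Markov's inequality give
$$0\le a(0)-u|a'(0)|+2r^4Mu^2,\qquad 0\le u\le\tfrac12 .$$
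Taking $u=\frac12\sqrt{a(0)/M}$ yields $a'(0)^2\le9r^8a(0)M$. This also holds if $a(0)=0$, since then $a'(0)=0$.

On the unit disc, Mahler's inequality [15] gives $\|a\|\,\|b\|\le2^{\deg a+\deg b}\|ab\|$. Together with Theorem 6 and (3), this gives $M\,b(0)\le C^r\|ab\|_{[0,1/2]}\le C^r$. Therefore
$$(a'(0)b(0))^2\le9r^8\cdot a(0)b(0)\cdot M\,b(0)\le C^r\epsilon .$$
So $|Q\,\partial h|\le C^r\sqrt\epsilon$ on $G$, and by Theorem 6 a bound of the same form holds at $\omega$. Summing over the terms gives $1\le C^r\sqrt\epsilon$, which proves the first claim.

For the second claim let $z_0=\omega-2\epsilon e$. We may assume $\epsilon\le c_0/r^2$ for a small constant $c_0$, since otherwise there is nothing to prove. Suppose $w(z_0)<0$. Then $w=fq$ with $q\in\mathcal P_m(D)$ and $q(z_0)<0\le q(\omega)$. By (c), $|q(z_0)|\le C\epsilon\|q\|_G$.

Normalize $\|q\|_G=1$, and choose $j$ with $\|q\|_{G_j}=1$. By (c), there is a constant $u_0\in(0,\frac12]$ such that $\|q\|_{G_j+ue}\ge\frac12$ for $0\le u\le u_0$. Apply the second part of Lemma 7 to the translates of $f$ and $q$. With (3) this gives
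$$|f(\omega+ue)|\le Cr^\kappa(\epsilon+u),\qquad0\le u\le u_0 .$$
By Markov's inequality, the derivative of $u\mapsto f(\omega+ue)$ is $O(r^{\kappa+2})$ on $[0,u_0]$. By Chebyshev's bound on the growth of polynomials outside an interval, the same holds on $[-2c_0/r^2,0]$. Hence $|f(z_0)|\le Cr^{\kappa+2}\epsilon$, and $w(z_0)\ge-Cr^{\kappa+2}\epsilon^2$. Summing over the terms,
$$-\epsilon=p(z_0)+\epsilon\ge-Cr^{\kappa+2+n+k}\epsilon^2 .\qquad\square$$

### 5.3 Completing the proof of Theorem 2

*Part* (iv). We may take $k=1$. Let $x_0\in S$ lie in the closure of $F\setminus V$, where $F=F_{x_0}$. Fix $\delta\in(0,1)$, and put
$$I=[1-\delta,1],\qquad\Gamma=S_{x_0}\times I,\qquad z_0=(x_0,-1).$$
The set $\Gamma$ is the union of the pieces $S_i\times I$ with $x_0\in S_i$, and $z_0$ lies in the Zariski closure of each.

Suppose $q\in\mathcal P_m(F\times I)$ vanishes on $\Gamma$. Lemma 1(i), applied to $q(\cdot,t)$ for each $t\in I$, shows that $q$ vanishes on $F\times I$, hence on $\hat F$. By compactness of the unit sphere of $\mathcal H_m|_{\hat F}$, it follows that $\|q\|_{\hat F}\le C\|q\|_\Gamma$ for all $q\in\mathcal P_m(F\times I)$. As this space is finite-dimensional, every such $q$ is Lipschitz on $\hat F$ with constant $C\|q\|_\Gamma$.

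For $x'\in F\setminus V$ let $D=(F\times I)\cup\{(x',-1)\}$ and $p=y_1$. Then $\rho(p,D)=1-\delta$. Lemma 8 applies with $\eta=C|x'-x_0|$, and gives $\rho_r(p,D)\le-1+C^r|x'-x_0|$. Letting $x'\to x_0$ and then $\delta\to0$ shows $E_r=2$.

*Lower bounds in parts* (ii) *and* (iii). We may take $k=2$. Since (A) fails, there are $\zeta\in\mathbb C^n$ and $x'\in F\setminus V$, where $F=F_\zeta$. Put
$$p=y_1-\tfrac12y_2^m,\qquad D=\{z\in\hat F:p(z)\ge0\}\cup\{(x',-1,0)\},$$
$$\Lambda=\{(\tfrac12t^m,t):|t|\le1\},\qquad G=S_\zeta\times\Lambda,\qquad\omega=(\zeta,0,0).$$
The pieces are the sets $S_i\times\Lambda$ with $\zeta\in V_i^{\mathbb C}$. Conditions (a) and (b) of Lemma 9 are immediate.

To check (c), suppose $q\in\mathcal P_m(D)$ vanishes on $G$. By Lemma 1(i), it vanishes on $F\times\Lambda$. So for each $x\in F$ the polynomial $q(x,\cdot)$ is divisible by $p$, and comparing degrees gives $q(x,\cdot)=\alpha(x)p$ with $\alpha(x)\in\mathbb R$. Since $\deg q\le m$, the coefficient of $y_2^m$ in $q(x,\cdot)$ does not depend on $x$. Hence $\alpha$ is constant. As $p$ takes both signs on $D$, we get $\alpha=0$, and so $q=0$ on $\hat F$.

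By compactness, $\|q\|_{\hat F}\le C\|q\|_G$ for all $q\in\mathcal P_m(D)$. Markov's inequality in $y_1$ now gives (c). Since $\|p\|_{\hat X}\le\frac32$, Lemma 9 yields $E_r\ge c^r$.

If (B) fails, we can choose $\zeta\in S$. Then every piece contains $\omega$, and has pure dimension if the $S_i$ do. The second part of Lemma 9 yields $E_r\ge c\,r^{-\kappa}$. □

**Remark 1** The obstruction in Theorem 2(ii) disappears if a fixed denominator is allowed. Under (B), the proofs of Lemmas 4 and 5 give $(\sum_ag_a^2)\,p=\sum_ag_a^2q_a$ on $\hat S$ for every $p\in\mathcal P^o_m(D\cap\hat V)$, where $\sum_ag_a^2>0$ on $S$. We have not determined the exact rate in Theorem 2(iii).

## 6 Polytopes revisited

The domains of Section 5.3 are not convex, and their convex hulls may contain new points of $\hat V$. To finish the proof of Theorem 3 we construct polytopes that avoid this. We take $m=k=1$ and $p=y_1$.

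### 6.1 Subspaces that meet outside $X$

We prove the lower bound in Theorem 3(ii). Let $\zeta'\in V_1\cap V_2$, and choose $b_i$ in the relative interior of $S_i$ for $i=1,2$. The points $\zeta',b_1,b_2$ are not collinear, since $b_2\notin V_1$. Their plane $\Pi$ lies in no component, because the $S_i$ are disjoint. Thus $V\cap\Pi$ consists of finitely many lines, no two of which meet in $X$, and finitely many isolated points.

Move $b_1$ slightly along the line $\zeta'b_1$ so that $[b_1,b_2]$ avoids the isolated points. This segment crosses finitely many of the lines, at distinct points. The first and last of these lines meet at $\zeta'$, so some two consecutive ones are not parallel. Say they cross the segment at $a_1$ and $a_2$, and meet each other at $\zeta$.

Let $A_j$ be a short segment of the $j$th of these two lines, centered at $a_j$. It lies in $X$, by the choice of $b_1,b_2$ and because the open segment $(b_1,b_2)$ lies in the relative interior of $\Pi\cap X$. If the $A_j$ are short enough, the quadrilateral $P=\operatorname{conv}(A_1\cup A_2)$ meets $V$ exactly in its edges $A_1$ and $A_2$. Put $b=(a_1+a_2)/2$ and
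$$D=\operatorname{conv}\big((P\times[0,1])\cup\{(b,-1)\}\big),\qquad G_j=A_j\times\{0\},\qquad\omega=(\zeta,0).$$

A point of $D$ with $y_1<0$ gives positive weight to $(b,-1)$, so its $x$-part lies on neither edge. Hence $p\ge0$ on $D\cap\hat V$. For $q\in\mathcal P_1(D)$, the inequalities $q(b,\pm1)\ge0$ give $|\partial q|\le q(b,0)\le\|q\|_G$. Lemma 9 now yields $E_r^{\rm pol}\ge c^r$.

### 6.2 Curved components and crossing subspaces

We prove Theorem 3(iii). Fix $\delta\in(0,1)$. We shall find a point $x_0\in S$, a polytope $P\subseteq X$ not containing $x_0$, finitely many pieces $A_j\subseteq P\cap V$ whose Zariski closures contain $x_0$, and a point $b\in\operatorname{conv}\bigcup_jA_j$. With $x_\eta=x_0+\eta(b-x_0)$, they will satisfy
$$tx_\eta+(1-t)x'\notin V\qquad\text{for }x'\in P,\quad\delta\le t\le1,\quad0<\eta\le\tfrac12 .\tag{4}$$

*Case 1: some component, say $V_1$, is not an affine subspace.* Since $S_1$ is Zariski dense in $V_1$, there is an open ball $U$ centered at some $x_0\in S_1$ such that $V\cap U$ is a manifold of nonsingular points of $V_1$ contained in $X$. Every non-empty open subset of this manifold is Zariski dense in $V_1$. In particular, the manifold has a point $b$ off its affine tangent space at $x_0$.

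The segment $[x_0,b]$ is not contained in $V$, so it meets $V$ in finitely many points. Replacing $b$ by the first of them after $x_0$, we may assume that the open segment misses $V$. Let $P$ be the intersection of $X$ with a small cube centered at $b$, and let $A_1=P\cap V$. This is a piece with Zariski closure $V_1$.

If the cube is small enough, then $x_0+s(P-x_0)$ misses $V$ for $0<s\le1-\delta/2$. For small $s$ this holds because $b-x_0$ is not tangent to $V$, and for the remaining $s$ it holds by compactness. The point in (4) lies in this set for $s=1-t(1-\eta)$, so (4) holds.

*Case 2: all components are affine subspaces, and some $x_0$ lies in $S_1\cap S_2$.* A convex subset of $V$ lies in a single component, so $\operatorname{conv}(S_1\cup S_2)\not\subseteq V$. Choose $b_i\in S_i$ with $[b_1,b_2]\not\subseteq V$. The triangle $x_0b_1b_2$ is then non-degenerate. Near $x_0$ it meets $V$ in finitely many segments issuing from $x_0$, among them its two sides.

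Two consecutive such segments bound a small triangle $x_0a_1a_2$ in $X$ that meets $V$ exactly in $[x_0,a_1]\cup[x_0,a_2]$. Let $A_j$ be the half of $[x_0,a_j]$ ending at $a_j$. Put $P=\operatorname{conv}(A_1\cup A_2)$ and $b=(a_1+a_2)/2$. The point in (4) lies in the relative interior of the small triangle, so (4) holds.

In both cases put $I=[1-\delta,1]$ and
$$\Gamma_j=A_j\times I,\qquad z_0=(x_0,-1),\qquad D=\operatorname{conv}\big((P\times I)\cup\{(x_\eta,-1)\}\big).$$
By (4), a point of $D\cap\hat V$ gives weight less than $\delta$ to $(x_\eta,-1)$. Hence $\rho(p,D)\ge1-3\delta$.

Both $x_0$ and $b$ lie in the affine hull of $\bigcup_jA_j$. So every $q\in\mathcal P_1(D)$ satisfies
$$q(z_0)=q(x_\eta,-1)-\eta\big(q(b,1)-q(x_0,1)\big)\ge-C\eta\|q\|_\Gamma .$$
Lemma 8 gives $\rho_r(p,D)\le-1+\eta C^r$. Letting $\eta\to0$ and then $\delta\to0$ shows $E^{\rm pol}_r=2$. This completes the proof of Theorem 3. □

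**Remark 2** The failure of uniform convergence in Theorem 3(iii) needs no continuous variable. For $k=0$, take $\delta=\frac12$, $\Gamma_j=A_j$, $z_0=x_0$ and $D=\operatorname{conv}(P\cup\{x_\eta\})$. Let $p$ be affine with $p(x_0)=0$ and $p\ge1$ on $P$. Then $\rho(p,D)\ge\frac12$ by (4), while Lemma 8 gives $\rho_r(p,D)\le\eta C^r$. Hence $\inf_rE_r^{\rm pol}>0$.
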